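# When Bounded Inputs Stabilize Exponentially Unstable Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially unstable linear system with finitely many states and nondegenerate Gaussian noise cannot be kept mean-square bounded by bounded inputs, or by inputs of small average power. We show that both limitations can fail for infinite networks. Each node has its own actuator and independent Wiener noise, the state is fully observed, and the initial state is square-summable. Our main result concerns scalar nodes with only additive noise on a regular tree of degree at least three, with a system matrix that is a nonconstant polynomial in the adjacency matrix. If the polynomial has negative real part at one point of an explicit ellipse, then inputs of arbitrarily small amplitude keep all moments bounded, even when the whole $\ell^2$ spectrum is unstable. Otherwise no amplitude suffices. In contrast, strictly unstable symmetric networks cannot be stabilized by bounded inputs on graphs of at most stretched-exponential growth, or on any bounded-degree graph once the nodes carry multiplicative noise. On locally tree-like regular graphs with $N$ nodes and only additive noise, the ellipse condition lets inputs of amplitude independent of $N$, and of nearly minimal power, hold the network from rest for a time $\exp(N^\beta)$ with high probability.

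**Index Terms:** Stochastic systems, constrained control, large-scale networks.

## I. Introduction

Actuator limits restrict the plants that feedback can stabilize. For a finite-dimensional linear plant, one eigenvalue in the open right half-plane rules out global stabilization by bounded inputs [1], [2]. Under unbounded noise, such inputs can keep the second moment of suitable marginally stable plants bounded [3], but not that of strictly unstable ones [4].

Cetinkaya and Kishida showed that an obstruction remains when only the average input power is limited. They treated discrete time in [5], and Itô systems with additive and multiplicative noise in [6]. Below a positive power threshold, every policy lets the second moment diverge. When unit additive noise enters together with the input, the least stabilizing power is twice the sum of the unstable eigenvalues [7], [8].

Many plants are networks in which every node has its own limited actuator. Unconstrained control of such plants is well developed [9], and [10] bounds its cost for unstable networks with few actuators. The work [11] studies deterministic infinite-dimensional systems under a limit on total energy. The results of [4]–[6] apply to each finite network, but they do not say whether divergence occurs on a time scale independent of the size, and they do not cover infinite networks.

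In this paper, we ask whether instability alone causes these limitations. We find that the geometry of the network and the type of noise both matter.

1. On a regular tree with additive noise, we give a *necessary and sufficient* condition for bounded inputs to stabilize a scalar network whose system matrix is a nonconstant polynomial in the adjacency matrix (Theorem 3.1). When it holds, *every* positive input bound suffices. It can hold although the entire $\ell^2$ spectrum is unstable. Theorem 3.4 gives a sufficient condition for heterogeneous, nonsymmetric networks.
2. For strictly unstable symmetric networks, the classical impossibility persists if balls grow at most like $\exp(r^\vartheta)$ with $\vartheta<1$ (Theorem 3.5). It persists on *every* bounded-degree graph if the nodes have multiplicative noise of any nonzero intensity (Theorem 3.6).
3. With additive noise on finite locally tree-like regular graphs, the power threshold remains. Just above it, under the condition of Theorem 3.1, inputs of size-independent amplitude hold the network with high probability for a stretched-exponential time (Theorem 4.1).

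To our knowledge, bounded inputs were not previously known to stabilize any exponentially unstable linear network with finite-range coupling and independent Gaussian noise at every node.

Our controller saturates a linear control signal, spreads the excess over distant actuators, saturates again, and repeats. Repeated truncation is the idea behind the Kashin representations of Lyubarskii and Vershynin [12]. Their argument uses a uniform uncertainty principle. Ours must be causal and must handle arbitrarily large noise bursts, so it uses Gaussian concentration and a new spreading filter at each stage. Passing a load outward along a tree is familiar from the theory of amenability [13]. The filters draw on polynomial approximation on curves [14], on flatness-based motion planning [15], and on the Chebyshev kernel estimate of Brooks and Lindenstrauss [16]. Theorem 3.5 uses Dixmier's functional calculus [17].

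Section II states the problem and builds the controller. Section III gives the stabilizability and instabilizability conditions, and Section IV treats finite networks. Section V contains examples, and Section VI concludes.

**Notation:** For a countable set $V$, we write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $\ell^2(V)$, $\ell^1(V)$, $\ell^\infty(V)$ and for the induced operator norms. The unit vector at $i$ is $e_i$. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The unit circle is $\mathbb T$, and $\mathbb N=\{0,1,\dots\}$. The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$. The constant $C$ may change from line to line.

## II. Constrained Control of Linear Stochastic Networks

Consider a finite or countable graph of bounded degree with node set $V$. Let $A$ be a real matrix with bounded entries and finite range, so that $A_{ij}=0$ when $i$ and $j$ are more than a fixed distance apart. The network is

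$$dx_i(t)=\big((Ax(t))_i+u_i(t)\big)dt+c\,x_i(t)\,dZ_i(t)+dW_i(t),\qquad i\in V,\tag{1}$$

with deterministic $x(0)=x_0\in\ell^2$. The $W_i$ and $Z_i$ are independent Wiener processes for a complete filtration $\{\mathcal F_t\}$, and $c\in\mathbb R$ is the intensity of the multiplicative noise. A policy is a progressively measurable input. We impose the hard constraint

$$|u_i(t)|\le\bar u,\qquad i\in V,\ t\ge0.\tag{2}$$

The matrix $A$ is bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. Picard iteration therefore gives a unique solution with $\sup_{i,\,s\le t}\mathbb E[x_i^2(s)]<\infty$ for each $t$. It is mean-square continuous, and coordinatewise

$$x(t)=e^{A(t-s)}x(s)+\int_s^te^{A(t-\tau)}\big(u\,d\tau+c\,\mathrm{diag}(x)\,dZ+dW\big).\tag{3}$$

A policy *stabilizes* the network if $\sup_{i,t}\mathbb E[x_i^2(t)]<\infty$. The network is *instabilizable* if $\sup_i\mathbb E[x_i^2(t)]\to\infty$ for every $\bar u$, every $x_0$, and every policy satisfying (2). We call $A$ *strictly unstable* if its $\ell^2$ spectrum meets the open right half-plane.

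Our first lemma isolates the classical obstruction.

**Lemma 2.1.** *Let $c=0$. If some $\eta\in\ell^1\setminus\{0\}$ satisfies $\int_0^\infty\|e^{-A^{\mathrm T}t}\eta\|_1dt<\infty$, then the network is instabilizable.*

*Proof.* Let $\eta_t=e^{-A^{\mathrm T}t}\eta$. By (3),

$$\langle\eta_t,x(t)\rangle=\langle\eta,x_0\rangle+\int_0^t\langle\eta_s,u(s)\rangle ds+\int_0^t\langle\eta_s,dW(s)\rangle .$$

The first two terms are bounded by a constant. The last is centered Gaussian with positive, increasing variance. Hence there is $\gamma>0$ such that, for $t\ge1$,

$$\gamma\le\mathbb E[\langle\eta_t,x(t)\rangle^2]\le\|\eta_t\|_1^2\sup_i\mathbb E[x_i^2(t)].$$

Finally, $\|\eta_t\|_1\le C\int_{t-1}^t\|\eta_s\|_1ds\to0$. ∎

The remaining lemmas construct the controller. A *field* is a countable family $v=(v_\alpha)$ of integrable random variables. We call it *$\Lambda$-concentrated* if $v$ and $-v$ have the same law and

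$$\|f(v)-\mathbb Ef(v)\|_{L^p}\le\sqrt p\,\Lambda\,\big\|\,\|\nabla f(v)\|\,\big\|_{L^p},\qquad p\ge2,\tag{4}$$

for every $C^1$ function $f$ of finitely many coordinates with bounded gradient. Standard Gaussian vectors satisfy (4) with $\Lambda=1$, as a consequence of the logarithmic Sobolev inequality [18]. So a centered Gaussian field with covariance at most $\Lambda^2I$ is $\Lambda$-concentrated.

For a concentrated field, $\psi\mapsto\langle\psi,v\rangle$ extends to a bounded map from $\ell^2$ to $L^2$. Any matrix $M$ with rows in $\ell^2$ therefore acts on $v$. If $M$ is bounded, then $\langle\psi,Mv\rangle=\langle M^{\mathrm T}\psi,v\rangle$.

Let $\sigma$ be the odd function with $\sigma'(s)=\min\{1,\max\{0,\frac32-|s|\}\}$. Then $|\sigma(s)|\le\min\{1,|s|\}$, and $\sigma(s)=s$ for $|s|\le\frac12$. We apply $\sigma$ coordinatewise.

**Lemma 2.2.** *Let $v$ be $\Lambda$-concentrated.*

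*(a) If $M$ is bounded on $\ell^2$, then $Mv$ is $\|M\|\Lambda$-concentrated.*

*(b) Let $\tau>0$, $r=v-\tau\sigma(v/\tau)$, and $\delta=\sup_\alpha\mathbb P[|v_\alpha|>\tau/2]$. Then $r$ is $\Lambda$-concentrated, and for $\psi\in\ell^2$ and $p\ge2$,*

$$\|\langle\psi,r\rangle\|_{L^p}\le\sqrt p\,\Lambda\,\delta^{1/p}\|\psi\|,\tag{5}$$

$$\|\langle\psi,r\rangle\|_{L^p}\le\sqrt p\,\Lambda\,\delta^{1/2}\|\psi\|+p\Lambda^2\|\psi\|_\infty/\tau.\tag{6}$$

*Proof.* If $M$ has finitely many nonzero columns, (a) is the chain rule. In general, truncating the columns approximates each coordinate of $Mv$ in $L^2$. We pass to the limit in (4) by Fatou's lemma on the left and bounded convergence on the right.

For (b), the function $\chi=1-\sigma'$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes on $[-\frac12,\frac12]$. Oddness and the chain rule show that $r$ is $\Lambda$-concentrated. By Fatou's lemma, we may assume that $\psi$ has finite support. Since $\langle\psi,r\rangle$ has mean zero, (4) gives

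$$\|\langle\psi,r\rangle\|_{L^p}\le\sqrt p\,\Lambda\|Y\|_{L^p},\qquad Y=\Big(\sum_\alpha\psi_\alpha^2\,\chi(v_\alpha/\tau)^2\Big)^{1/2}.$$

We have $Y\le\|\psi\|$ and $\mathbb E[Y^2]\le\delta\|\psi\|^2$, which proves (5). Moreover, $Y$ is a Lipschitz function of $v$ with constant $\|\psi\|_\infty/\tau$. Applying (4) to its mollifications gives $\|Y\|_{L^p}\le\mathbb EY+\sqrt p\,\Lambda\|\psi\|_\infty/\tau$, which proves (6). ∎

Now let $c=0$, and hold the input at the value $u[k]$ on $[kh,(k+1)h)$. Write $x[k]=x(kh)$, $F=e^{Ah}$ and $G=\int_0^he^{As}ds$. The operator $G$ is invertible on $\ell^2$ if $A$ is symmetric or $h$ is small, and we only use such $h$. Then

$$x[k+1]=Fx[k]+G\,(u[k]+g[k]).$$

Here $g$ is a centered Gaussian field on $V\times\mathbb N$ with bounded covariance, and $g[k]$ can be recovered from the state at time $(k+1)h$. By (2) and (3), moment bounds at the sampling times imply moment bounds at all times.

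Let $(\mathcal Pu)[k]=\sum_{s=1}^kF^{s-1}Gu[k-s]$ be the input-to-state map. Each row of $\mathcal P$ lies in $\ell^1$. A field $v$ on $V\times\mathbb N$ is *adapted* if $v[k]$ is $\mathcal F_{kh}$-measurable.

A *filter* is an operator $(\Psi v)[k]=\sum_{t=0}^k\Psi_tv[k-t]$. It is *strictly causal* if $\Psi_0=0$. Its rows and entries are those of its matrix on $V\times\mathbb N$, and its *gain* is $\max\{\|\Psi\|,\|\mathcal P(I-\Psi)\|\}$. Finite gain means that replacing an input $v$ by $\Psi v$ has a stable effect on the state.

The impulse response of $\mathcal P(I-\Psi)$ at lag $s$ is $GF^{s-1}(I-\sum_{t<s}F^{-t}\Psi_t)$. Suppose that

$$\Psi_t=0\ \text{ for }t>T,\qquad\sum_tF^{-t}\Psi_t=I.\tag{7}$$

Then this response vanishes for $s>T$, so the gain is at most $e^{C(T+1)}(1+\sum_t\|\Psi_t\|)$.

**Lemma 2.3.** *Let $K\ge1$, $\kappa=6K+1$ and $\varepsilon_0\in[0,\frac12)$. Suppose that for each $\varepsilon\in(\varepsilon_0,\frac12]$ there is a filter with gain at most $\varepsilon^{-K}$ and entries at most $\varepsilon$ in absolute value. Let $L$ be sufficiently large in terms of $K$, let $\tau\ge1/L$, and let $v$ be an adapted $L$-concentrated field with*

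$$\sup_\alpha\mathbb P[|v_\alpha|>\tau/2]\le\exp(-L^{1/\kappa}).\tag{8}$$

*Then there are adapted fields $y$ and $r$ such that, for all $\alpha$ and $p\ge2$,*

$$|y_\alpha|\le\min\{\tau,|v_\alpha|\}+2/L,\qquad\|(\mathcal P(v-y-r))_\alpha\|_{L^p}\le C(p,K,L).\tag{9}$$

*If $\varepsilon_0=0$, then $r=0$. Otherwise, with $\delta=\exp(-\frac12\varepsilon_0^{-1/(6\kappa)})$,*

$$\mathbb P[r_\alpha\ne0]\le\delta,\qquad\mathbb E[\langle\psi,r\rangle^2]\le\delta\|\psi\|^2\quad(\psi\in\ell^2).\tag{10}$$

*Proof.* Set $L_1=L$, $L_{j+1}=L_j^\kappa$, $\tau_1=\tau$ and $\tau_{j+1}=1/L_j$. Thus $\tau_j\ge1/L_j$. Let $J\le\infty$ be the first index with $L_J^{-6}\le\varepsilon_0$. For $j<J$, let $\Psi^j$ be the filter for $\varepsilon=L_j^{-6}$. Starting from $v^1=v$, define the adapted fields

$$y^j=\tau_j\sigma(v^j/\tau_j),\qquad r^j=v^j-y^j,\qquad v^{j+1}=\Psi^jr^j .$$

We claim that $v^j$ is $L_j$-concentrated and that

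$$\delta_j:=\sup_\alpha\mathbb P[|v^j_\alpha|>\tau_j/2]\le\exp(-L_j^{1/\kappa}).$$

This holds for $j=1$. Assume it for some $j<J$. By Lemma 2.2, $v^{j+1}$ is concentrated with constant $L_j^{6K}L_j=L_{j+1}$. Applying (6) to a row of $\Psi^j$ gives

$$\|v^{j+1}_\alpha\|_{L^p}\le\sqrt p\,L_j^\kappa\delta_j^{1/2}+pL_j^{-3}\le2pL_j^{-3},$$

since $L$ is large. For $p=L_j$, the right-hand side is at most $\tau_{j+1}/(2e)$. Markov's inequality then gives $\delta_{j+1}\le e^{-L_j}=\exp(-L_{j+1}^{1/\kappa})$. This proves the claim.

Let $y=\sum_{j\le J}y^j$. The first bound in (9) follows from $\sum_j1/L_j\le2/L$. For finite $n\le J$, telescoping gives

$$v-\sum_{j\le n}y^j-r^n=\sum_{j<n}(I-\Psi^j)r^j .$$

By (5), each coordinate of $\mathcal P(I-\Psi^j)r^j$ has $L^p$ norm at most $\sqrt p\,L_j^\kappa\exp(-L_j^{1/\kappa}/p)$. These bounds are summable in $j$.

If $J=\infty$, then (5) also shows that each coordinate of $\mathcal Pr^n$ tends to zero in $L^p$. The series for $y$ converges uniformly, so (9) holds with $r=0$. If $J<\infty$, take $r=r^J$. Then (10) follows from (5), because $2L_J^2\delta_J\le\exp(-\frac12L_J^{1/\kappa})\le\delta$. ∎

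**Lemma 2.4.** *Let $c=0$. Suppose that for some $h$ and $K\ge1$, each $\varepsilon\in(0,\frac12]$ admits a strictly causal filter with gain at most $\varepsilon^{-K}$ whose rows have $\ell^2$ norm at most $\varepsilon$. Then for every $\bar u>0$ and $x_0\in\ell^2$, some policy satisfies (2) and*

$$\sup_{i\in V,\ t\ge0}\mathbb E[|x_i(t)|^p]<\infty\quad\text{for all }p\ge2.\tag{11}$$

*Proof.* Let $\Psi$ be the filter for a small $\varepsilon$, and let $v=\Psi g$. This Gaussian field is adapted and $C\varepsilon^{-K}$-concentrated. Its coordinates have standard deviation at most $C\varepsilon$. Take $L=\varepsilon^{-K-1}$ and $\tau=\bar u/3$. For small $\varepsilon$, the Gaussian tail bound gives $\mathbb P[|v_\alpha|>\tau/2]\le e^{-1/\varepsilon}$, which implies (8).

Apply Lemma 2.3 with $\varepsilon_0=0$, and set

$$u[k]=-y[k]-\Psi_{k+1}G^{-1}x_0 .$$

Then $|u_i[k]|\le\bar u/3+2/L+\varepsilon\|G^{-1}x_0\|\le\bar u$ for small $\varepsilon$. The sampled state is the sum of $\mathcal P(I-\Psi)g$, $\mathcal P(v-y)$, and a time shift of the response of $\mathcal P(I-\Psi)$ to the impulse $G^{-1}x_0$. All three have uniformly bounded moments. ∎

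When verifying the hypotheses of Lemmas 2.3 and 2.4, we may ignore constant and logarithmic factors. They are removed by replacing $\varepsilon$ with a fixed power of $\varepsilon$ and enlarging $K$.

## III. Conditions for Possibility and Impossibility of Stabilization

Let $H$ be the adjacency matrix of the $(q+1)$-regular tree, where $q\ge2$. Put $\rho=q^{-1/2}$ and $\lambda(z)=\sqrt q\,(z+z^{-1})$. The map $\lambda$ sends $\mathbb T$ onto $[-2\sqrt q,2\sqrt q]$, which is the $\ell^2$ spectrum of $H$. It sends the annulus $\rho\le|z|\le1$ onto the filled ellipse

$$\mathcal E=\Big\{\lambda\in\mathbb C:\ \frac{(\mathrm{Re}\,\lambda)^2}{(q+1)^2}+\frac{(\mathrm{Im}\,\lambda)^2}{(q-1)^2}\le1\Big\}.$$

**Theorem 3.1.** *Consider (1) on the $(q+1)$-regular tree with $c=0$ and $A=a(H)$, where $a$ is a nonconstant real polynomial.*

*(a) If*

$$\min_{\lambda\in\mathcal E}\mathrm{Re}\,a(\lambda)<0,\tag{12}$$

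*then for every $\bar u>0$ and $x_0\in\ell^2$, some policy satisfies (2) and keeps all moments bounded as in (11).*

*(b) If (12) fails, then the network is instabilizable.*

Condition (12) enters through an approximation lemma. For $h>0$, let $w(z)=e^{-ha(\lambda(z))}$. For a polynomial $P(z,\omega)=\sum p_{nt}z^n\omega^t$, define the submultiplicative norm $\|P\|_\rho=\sum|p_{nt}|\rho^n$.

**Lemma 3.2.** *Let $a$ be a nonconstant real polynomial satisfying (12), and fix $h>0$. There are a constant $C$ and a neighborhood $\mathcal N$ of $\mathbb T$ with the following property. For each $\varepsilon\in(0,\frac12]$, some real polynomial $P$, divisible by $\omega$ and of degree at most $C\log(1/\varepsilon)$, satisfies*

$$\|P\|_\rho\le\varepsilon,\qquad|P(z,w(z))-1|\le\varepsilon\quad(z\in\mathcal N).$$

*Proof.* Consider the functions $P(z,w(z))$ on $\mathbb T$, where $P$ is complex, divisible by $\omega$, and $\|P\|_\rho\le\frac1{10}$. They form a convex balanced set. We claim that it is dense in $C(\mathbb T)$.

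If not, the Hahn–Banach theorem gives a nonzero complex measure $\mu$ on $\mathbb T$ with $|\int z^nw^td\mu|\le\rho^n$ for all $n\ge0$ and $t\ge1$. Define

$$f_t(\zeta)=\sum_{n\in\mathbb Z}\zeta^{-n}\int z^nw(z)^t\,d\mu(z),\qquad\rho<|\zeta|<1.$$

The series converges absolutely, and $|f_t(\zeta)|\le C(\zeta)m^t$ with $m=\max\{1,\max_{\mathbb T}|w|\}$. The Laurent series of $w$ converges absolutely on every circle about the origin. Inserting it gives $f_{t+1}=wf_t$. Hence $f_1$ vanishes wherever $|w|>m$.

The function $\mathrm{Re}\,a$ is harmonic and nonconstant. Its minimum over $\mathcal E$ is therefore strictly below its minimum over the interior segment $\lambda(\mathbb T)$, and it is negative by (12). So $|w|>m$ on a nonempty open subset of the annulus, and $f_1\equiv0$. All Fourier coefficients of $w\mu$ then vanish. This forces $\mu=0$, a contradiction.

We thus obtain $P_0$ with $\|P_0\|_\rho\le\frac1{10}$ and $|P_0(z,w(z))-1|<\frac1{10}$ on $\mathbb T$. Since $w(\bar z)=\overline{w(z)}$, we may replace its coefficients by their real parts. The second inequality persists on a neighborhood $\mathcal N$. For $k\ge1$, set

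$$P=\sum_{j=k}^{2k}\binom{2k}{j}P_0^{\,j}(1-P_0)^{2k-j}.\tag{13}$$

Then $\|P\|_\rho\le4^k(0.11)^k\le2^{-k}$. The complementary terms, with $j<k$, give $|1-P(z,w(z))|\le2^{-k}$ on $\mathcal N$. Take $k=\lceil\log_2(1/\varepsilon)\rceil$. ∎

*Proof of Theorem 3.1.* (a) Orient the tree toward one end, so that each node $i$ has one parent $\pi(i)$ and $q$ children. Let $(Sx)_i=\rho\,x_{\pi(i)}$. Then $S$ is an isometry of $\ell^2$, $H=\sqrt q\,(S+S^{\mathrm T})$, and each row of $S^n$ has norm $\rho^n$. Take $h=1$ and $P$ from Lemma 3.2. We first show that

$$\Delta:=I-\sum_{n,t}p_{nt}F^{-t}S^n\quad\text{satisfies}\quad\|\Delta\|\le\sqrt2\,\varepsilon.\tag{14}$$

Since $\|(S^{\mathrm T})^ne_i\|\to0$ for all $i$, the Wold decomposition writes $S$ as an orthogonal sum of unilateral shifts. It suffices to treat one of them. Identify its coordinate vector $(x_m)_{m\ge1}$ isometrically with

$$\frac{X(z)-X(1/z)}{\sqrt2}\in L^2(\mathbb T),\qquad X(z)=\sum_{m\ge1}x_mz^m .$$

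Then $S$ replaces $X$ by $zX$, and $H$ is multiplication by $\lambda(z)$. So $F^{-1}$ is multiplication by $w(z)=w(1/z)$. Consequently $\Delta x$ corresponds to $(Y(z)-Y(1/z))/\sqrt2$, where $Y(z)=(1-P(z,w(z)))X(z)$. This proves (14).

Define $\Psi_t=\sum_np_{nt}S^n$, and add $F\Delta$ to $\Psi_1$. This filter is strictly causal and satisfies (7) with $T\le C\log(1/\varepsilon)$. Its rows have norm at most $\|P\|_\rho+\|F\Delta\|\le C\varepsilon$. Since $\sum|p_{nt}|\le\rho^{-\deg P}$, its gain is at most $\varepsilon^{-C}$. Lemma 2.4 proves (a).

(b) Fix a node $o$. For an entire function $f$, write $f(\lambda(z))=\sum_{n\in\mathbb Z}f_nz^n$. Then $f_n=f_{-n}$ and

$$f(H)=f_0I+2\sum_{n\ge1}f_nT_n\big(H/(2\sqrt q)\big).$$

The vector $T_n(H/(2\sqrt q))e_o$ has $\ell^2$ norm at most $1$ and at most $3q^n$ nonzero entries. Hence $\|f(H)e_o\|_1\le C\sum_{n\ge0}|f_n|q^{n/2}$. The numbers $f_nq^{n/2}$ are the Fourier coefficients of $f$ along the curve $\theta\mapsto qe^{\mathrm i\theta}+e^{-\mathrm i\theta}$, which traces $\partial\mathcal E$. The Cauchy–Schwarz inequality and Parseval's identity give

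$$\|f(H)e_o\|_1\le C\max_{\partial\mathcal E}(|f|+|f'|).\tag{15}$$

On $\partial\mathcal E$, the function $\phi=\mathrm{Re}\,a$ is a nonnegative trigonometric polynomial in $\theta$. It is not identically zero, because $a$ is nonconstant. Its zeros are finite in number, of finite order, and symmetric under conjugation. So there is a real polynomial $b\ne0$ with $|b|+|b'|\le C\phi^3$ on $\partial\mathcal E$.

Let $\eta=b(H)e_o$. This vector is nonzero at distance $\deg b$ from $o$. Applying (15) to $f=be^{-ta}$ gives

$$\|e^{-At}\eta\|_1\le C(1+t)\max_{\partial\mathcal E}\phi^3e^{-t\phi}\le C(1+t)^{-2}.$$

Lemma 2.1 proves (b). ∎

**Remark 3.3 (Meaning of the condition).** The ellipse $\mathcal E$ is the $\ell^\infty$ spectrum of $H$; see [19]. Thus one stable point of the $\ell^\infty$ spectrum of $A$ permits stabilization on the tree, whereas one unstable eigenvalue forbids it in finite dimensions. Since $\bar u$ is arbitrary, there is also no positive threshold on the power per node. The controller uses the exact model and the full state, and the moment bounds depend on $\bar u$.

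### A. Heterogeneous networks

Stabilization does not require identical nodes, symmetry, or the absence of cycles.

**Theorem 3.4.** *Consider (1) with $c=0$. Suppose that a real matrix $R$, bounded on $\ell^2$ and on $\ell^\infty$, satisfies*

$$\|I-AR\|_\infty+2\|A\|\,\|R\|_\infty<1/e.\tag{16}$$

*Then for every $\bar u>0$ and $x_0\in\ell^2$, some policy satisfies (2) and (11).*

*Proof.* Condition (16) forces $A\ne0$. Let $h=1/(n\|A\|)$ for a large integer $n$. Identify a filter with $\Psi(\omega)=\sum_t\Psi_t\omega^t$, and put $[\![\Psi]\!]=\sum_t\|\Psi_t\|$. Let $B(\omega)=\frac1n\sum_{t=0}^{n-1}(\omega F)^t$. From $\|F\|\le e^{1/n}$ and $\|F-I\|\le e^{1/n}-1$ we obtain

$$[\![B]\!]\le e,\qquad[\![(1-\omega)B]\!]\le2e/n=2eh\|A\|.$$

The filter $\Phi=\omega FB^k$ has coefficients $\beta_tF^t$, where the scalars $\beta_t$ sum to one. It therefore satisfies (7). Also, $[\![(1-\omega)^j\Phi]\!]\le e^{k+1}(2h\|A\|)^j$ for $j\le k$.

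Adding a polynomial of the form $(I-\omega F)Q(\omega)$ leaves $\sum_tF^{-t}\Psi_t$ unchanged. Hence the strictly causal filter $\Psi=M^k\Phi$ also satisfies (7), where

$$M(\omega)=I+(I-\omega F)G^{-1}R=(I-AR)+(1-\omega)FG^{-1}R.$$

Left multiplication by a matrix increases the largest $\ell^2$ norm of a row by at most the factor $\|\cdot\|_\infty$ of that matrix. Expanding $M^k$ in powers of the scalar $1-\omega$, we find that the rows of $\Psi$ have norm at most

$$e^{k+1}\big(\|I-AR\|_\infty+2h\|A\|\,\|FG^{-1}R\|_\infty\big)^k .$$

As $n\to\infty$, $hFG^{-1}\to I$ in $\|\cdot\|_\infty$. For a fixed large $n$, this bound therefore decays geometrically in $k$ by (16). The degree of $\Psi$ is $O(k)$ and $[\![\Psi]\!]\le e^{Ck}$, so the gain is at most $e^{Ck}$. Lemma 2.4 applies. ∎

For example, take a tree in which each node has between $q$ and $2q$ children. Put weights $1\le|A_{ij}|\le2$ on its directed edges, with arbitrary signs. Add any finite-range matrix whose absolute row and column sums are at most $q/10$.

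If node $i$ has $q_i$ children, let $R_{ji}$ be $1/q_i$ divided by the tree weight in position $(i,j)$, for each child $j$. Let all other entries of $R$ be zero. Then

$$\|R\|_\infty\le\tfrac1q,\qquad\|I-AR\|_\infty\le\tfrac1{10}+\tfrac2q,\qquad\|A\|\le\tfrac q{10}+4\sqrt{2q}.$$

So (16) holds for all large $q$. This includes the added matrix $\frac q{10}I$, which for large $q$ puts the whole $\ell^2$ spectrum in the open right half-plane.

### B. Instabilizability on graphs of slow growth

The next result covers all lattices.

**Theorem 3.5.** *Let $c=0$ and let $A$ be symmetric and strictly unstable. Suppose that, for some $\vartheta\in(0,1)$, every ball of radius $r$ has at most $C\exp(r^\vartheta)$ nodes. Then the network is instabilizable.*

*Proof.* Fix $\beta\in(\vartheta,1)$ and a spectral point $\lambda_0>0$ of $A$. Let $b_k=bk^{-1/\beta}$ with $b>0$ and $\sum_{k\ge1}b_k<\lambda_0$. Let $X$ be a constant $\lambda_1$ plus a sum of independent variables uniform on $[0,b_k]$. For $t\ge0$ and $\xi\in\mathbb R$,

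$$|\mathbb Ee^{-(t+\mathrm i\xi)X}|\le e^{-\lambda_1t}\prod_k\min\Big\{1,\frac2{b_k|\xi|}\Big\}\le2e^{-\lambda_1t-\gamma|\xi|^\beta}$$

for some $\gamma>0$. In particular, $X$ has a continuous density $f$. Choose $\lambda_1$ so that $f(\lambda_0)>0$, which forces $\lambda_1>0$. Then $\eta=f(A)e_o\ne0$ for some node $o$, and Fourier inversion gives

$$e^{-At}\eta=\frac1{2\pi}\int\mathbb E[e^{-(t+\mathrm i\xi)X}]\,e^{\mathrm i\xi A}e_o\,d\xi .$$

In the exponential series of $e^{\mathrm i\xi A}e_o$, the terms of order above $2e\|A\|_1|\xi|$ have total $\ell^1$ norm at most $1$. The remaining terms are supported in a ball of radius $C|\xi|$. On that ball we use $\|e^{\mathrm i\xi A}e_o\|=1$ and the Cauchy–Schwarz inequality. This gives $\|e^{\mathrm i\xi A}e_o\|_1\le C\exp(C|\xi|^\vartheta)$. Hence $\|e^{-At}\eta\|_1\le Ce^{-\lambda_1t}$, and Lemma 2.1 applies. ∎

### C. Instabilizability under multiplicative noise

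It was observed in [6] that multiplicative noise can make constrained stabilization harder. For networks, an arbitrarily small intensity can turn a plant that is stabilizable with every input bound into one that is stabilizable with none.

**Theorem 3.6.** *Consider (1) on any graph of bounded degree. If some node $o$ satisfies*

$$c^2\int_0^\infty(e^{As})_{oo}^2\,ds>1,\tag{17}$$

*then the network is instabilizable, and $\mathbb E[x_o^2(t)]$ grows exponentially under every policy satisfying (2). If $A$ is symmetric and strictly unstable, such a node exists for every $c\ne0$.*

*Proof.* Let $k(s)=(e^{As})_{oo}$. Choose $T>0$ and $\theta\in(0,1)$ so that $b=\theta c^2k^2$ satisfies $\gamma:=\int_0^Tb(s)ds>1$. Choose $h\in(0,T/2]$ with $k\ge\frac12$ on $[0,2h]$. Over intervals of length at most $T$, the input term of (3) is bounded coordinatewise by a constant $K_0$.

Let $\Omega_0\in\mathcal F_1$ have positive probability, and set $m(t)=\mathbb E[x_o^2(t)\mid\Omega_0]$. Apply (3) at node $o$ with $s=\max\{1,t-T\}$. The stochastic integral is conditionally orthogonal to the first term. In its conditional variance, we keep only the contribution of $Z_o$. Using $\theta(x-y)^2\le x^2+\frac\theta{1-\theta}y^2$, we obtain

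$$m(t)\ge\int_0^{\min\{T,t-1\}}b(s)\,m(t-s)\,ds-K_1,\qquad t\ge1,\tag{18}$$

where $K_1$ does not depend on $\Omega_0$.

Next we choose $\Omega_0$. Let $\eta=\int_0^he^{A^{\mathrm T}s}e_o\,ds$, which is nonzero. By (3), $\langle\eta,x(1)\rangle$ is a bounded term plus the terminal value of a continuous square-integrable martingale. The quadratic variation of this martingale is at least the positive constant $\int_0^1\|e^{A^{\mathrm T}s}\eta\|^2ds$. By the Dambis–Dubins–Schwarz theorem, its supremum is not essentially bounded, and hence neither is its terminal value.

Thus $\Omega_0=\{|\langle\eta,x(1)\rangle|\ge L\}$ has positive probability for every $L$. On this event, $|\mathbb E[\int_1^{1+h}x_o\,dt\mid\mathcal F_1]|\ge L-hK_0$. So $\int_1^{1+h}m\,dt\to\infty$ as $L\to\infty$.

For $t_1\ge1$ and $t\in[t_1+h,t_1+2h]$, inequality (18) gives $m(t)\ge\frac{\theta c^2}4\int_{t_1}^{t_1+h}m\,ds-K_1$. Applying this finitely many times, we can make $m\ge M$ on $[1+h,1+h+T]$ for any prescribed $M$. Let $\gamma'=(1+\gamma)/2$, and choose $M>0$ with $\gamma M-K_1\ge\gamma'M$.

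By (18), $m(t)\ge\gamma'M$ whenever $m\ge M$ on $[t-T,t]\subset[1,\infty)$. Since $m$ is continuous, it cannot return to $M$, and $m\ge\gamma'M$ from time $1+h+T$ on. Iterating gives $m(t)\ge(\gamma')^nM$ for $t\ge1+h+nT$. Finally, $\mathbb E[x_o^2(t)]\ge\mathbb P[\Omega_0]\,m(t)$.

If $A$ is symmetric and strictly unstable, the spectral measure of some $e_o$ charges $(0,\infty)$. Then $k$ grows exponentially and (17) holds. ∎

For a single node and $c\ne0$, (17) reads $2A+c^2>0$, which is the scalar instability condition of [6].

## IV. Special Setting with Finitely Many Nodes

A strictly unstable finite network with $c=0$ is instabilizable by Lemma 2.1. The question is then how long it can be held. For $N$ nodes, we also impose the constraint of [6], normalized per node:

$$\frac1{Nt}\int_0^t\mathbb E[\|u(s)\|^2]ds\le\hat u,\qquad t>0.\tag{19}$$

For symmetric $A$ with positive part $A^+$, put $\hat u_*=\frac2N\mathrm{tr}(A^+)$.

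### A. Locally tree-like graphs

Call a $(q+1)$-regular graph on $N$ nodes *$\gamma$-tree-like* if every ball of radius $\gamma\log N$ contains at most one cycle. A uniformly random regular graph has this property, for some fixed $\gamma>0$, with probability tending to one [20].

**Theorem 4.1.** *Fix $q\ge2$, $\gamma,\nu>0$, and a nonconstant real polynomial $a$ satisfying (12). There are $\bar u,M,\beta,N_0>0$ with the following property. On every $\gamma$-tree-like graph with $N\ge N_0$ nodes and adjacency matrix $H$, consider (1) with $A=a(H)$, $c=0$ and $x_0=0$. Some policy satisfies (2), satisfies (19) with $\hat u=\hat u_*+\nu$, and achieves the following.*

*(i) $\mathbb E[x_i^2(t)]\le M$ for all $i$ and all $t\le N^\beta$.*

*(ii) There is an event $\Omega_0$ of probability at least $1-\exp(-N^\beta)$ such that $\mathbb E[x_i^2(t)\mathbf 1_{\Omega_0}]\le M$ for all $i$ and all $t\le\exp(N^\beta)$.*

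*Conversely, every policy satisfying (19) with $\hat u<\hat u_*$ has $\max_i\mathbb E[x_i^2(t)]\ge(\hat u_*-\hat u)t/(2\|A\|)$.*

*Proof.* All constants below are independent of the graph.

We begin with a linear controller. Let $\Phi=\exp(-h(|A|+\frac\nu4I))$ and $\Psi^0_t=(F-\Phi)\Phi^{t-1}$ for $t\ge1$. The impulse response of $\mathcal P(I-\Psi^0)$ is $G\Phi^{s-1}$, so this strictly causal filter has bounded gain. For $v=\Psi^0g$, the covariance of $v[k]$ is at most

$$(F-\Phi)^2(I-\Phi^2)^{-1}G^{-2}\int_0^he^{2As}ds .$$

At an eigenvalue $\mu$ of $A$, put $b=|\mu|+\nu/4$. As $h\to0$, the expression above tends uniformly to $(\mu+b)^2/(2b)\le2\mu^++\nu/4$. Fix $h$ so small that $\mathbb E\|v[k]\|^2\le N(\hat u_*+\nu/2)$.

Next we construct the filters. Write $\mathsf T_n=T_n(H/(2\sqrt q))$. The matrix $q^{n/2}U_n(H/(2\sqrt q))$ counts non-backtracking walks of lengths $n,n-2,\dots$ [21, Sec. 1.4]. In a graph with at most one cycle, two nodes are joined by at most two such walks of each length. Since $2T_n=U_n-U_{n-2}$,

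$$|(\mathsf T_n)_{ij}|\le q(n+1)\rho^n,\qquad n\le\gamma\log N.\tag{20}$$

Take $P$ from Lemma 3.2 and let $\Psi_t=\sum_np_{nt}\mathsf T_n$. If $\deg P\le\gamma\log N$, its entries are at most $C\varepsilon\log(1/\varepsilon)$. To enforce (7), we add to $\Psi_1$ the matrix

$$f(H)=F\Big(I-\sum_{n,t}p_{nt}F^{-t}\mathsf T_n\Big),\qquad f(\lambda(z))=\frac{2-P(z,w(z))-P(1/z,w(z))}{2w(z)}.$$

By Lemma 3.2, $|f|\le C\varepsilon$ on a fixed interval $[-\lambda_*,\lambda_*]$ with $\lambda_*>2\sqrt q$. By the degree bound, $|f|\le\varepsilon^{-C}$ on $[-q-1,q+1]$.

Let $\Pi$ be the spectral projection of $H$ onto $|\lambda|>\lambda_*$. There, $|T_n(\lambda/(2\sqrt q))|$ grows exponentially in $n$. On the other hand, (20) gives $2(\mathsf T_n^2)_{ii}=1+(\mathsf T_{2n})_{ii}\le C$ for $n=\lfloor\frac\gamma2\log N\rfloor$. Hence $\Pi_{ii}\le CN^{-\beta_1}$ for some $\beta_1>0$, and

$$|f(H)_{ij}|\le C\varepsilon+C\varepsilon^{-C}N^{-\beta_1}.\tag{21}$$

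The gain of $\Psi$ is at most $\varepsilon^{-C}$. So the filter hypothesis of Lemma 2.3 holds with $\varepsilon_0=N^{-\beta_2}$, for some $\beta_2>0$ and all large $N$.

The field $v$ is Gaussian with bounded covariance. Choose $L$ large, then choose $\tau$ so large that (8) holds, and let $u=-y$. By (9), constraint (2) holds with $\bar u=\tau+2/L$. For large $L$, (9) also gives $\mathbb E\|u[k]\|^2\le N(\hat u_*+\nu)$. The sampled state is

$$x=\mathcal P(I-\Psi^0)g+\mathcal P(v-y-r)+\mathcal Pr,$$

and the first two terms have bounded moments.

In (10), $\delta\le\exp(-N^{2\beta})$ for some $\beta>0$ and large $N$. The rows of $\mathcal P$ at time $k$ have norm at most $e^{C(k+1)}$, so (10) proves (i). For (ii), let $\Omega_0$ be the event that $r$ vanishes at all nodes up to time $\exp(N^\beta)$, and apply a union bound.

The converse is the standard quadratic argument. With $Q=2A^+$, Itô's formula gives

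$$\frac d{dt}\mathbb E\langle x,Qx\rangle=\mathbb E\|Qx+u\|^2-\mathbb E\|u\|^2+N\hat u_* .$$

Integrating, we get $\mathbb E\langle x,Qx\rangle\ge N(\hat u_*-\hat u)t$, and $\|Q\|\le2\|A\|$. ∎

**Remark 4.2 (Comparison with grids).** Consider $A=a(H)$ on large tori of a fixed dimension, where $a$ is positive somewhere on the spectrum of the corresponding lattice. The constants in the proof of Theorem 3.5 are then uniform in $N$, since $\|\eta\|^2$ is a Riemann sum with a positive limit. For each $\bar u$ and $x_0=0$, it follows that $\max_i\mathbb E[x_i^2(t)]\ge C^{-1}e^{2\lambda_1t}$ for $t\ge1$, with $C$ independent of $N$.

### B. Nodes of higher order

A static filter gives a sufficient condition for vector-valued, possibly underactuated nodes.

**Proposition 4.3.** *Consider identical nodes with vector states and inputs,*

$$dx_i=\Big(A_0x_i+A_1\sum_{j\sim i}x_j+B_0u_i\Big)dt+D_0\,dW_i,\qquad x(0)=0,$$

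*with (2) imposed on each input component. Suppose that $(A_0+\lambda A_1,B_0)$ is stabilizable for all $\lambda\in[-q-1,q+1]$, and that $A_0+\lambda A_1$ is Hurwitz for one $\lambda\in(-2\sqrt q,2\sqrt q)$, where $q\ge2$. Then the network on the $(q+1)$-regular tree can be stabilized for every $\bar u>0$. On large $\gamma$-tree-like graphs, (i) and (ii) of Theorem 4.1 hold for each state component, with $\bar u$, $M$ and $\beta$ independent of $N$.*

*Proof.* The linear-quadratic feedback gain with identity weights is continuous in $\lambda$. By compactness, its sampled version is exponentially stabilizing, uniformly in $\lambda$, for small $h$. It produces a state with bounded moments and an adapted Gaussian input $-v^0$ with bounded covariance.

Let $\mathcal J\subset(-2\sqrt q,2\sqrt q)$ be a nondegenerate closed interval on which $A_0+\lambda A_1$ is Hurwitz. Let $\Pi_{\mathcal J}$ be the corresponding spectral projection of $H$. Consider the union of the arcs $\{z\in\mathbb T:\lambda(z)\notin\mathrm{int}\,\mathcal J\}$ and a closed disc about $0$ with radius in $(\rho,1)$. Its complement is connected.

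Runge's theorem and Cauchy's estimates therefore give a real polynomial $P_0(z)$ with $\|P_0\|_\rho\le\frac1{10}$ and $|P_0-1|<\frac1{10}$ near the arcs. Define $P=\sum p_nz^n$ by (13). Let $X=P(S)$ on the tree and $X=\sum p_n\mathsf T_n$ on a finite graph. Use the static filter

$$\Psi_0=X+(I-\Pi_{\mathcal J})(I-X).$$

On the tree, the calculation for (14) bounds the norm of the second term by $\sqrt2\,\varepsilon$, so the rows have norm at most $C\varepsilon$. On a finite graph, (20) and (21) bound the entries as before. Since $I-\Psi_0=\Pi_{\mathcal J}(I-X)$ excites only uniformly stable modes, the gain is at most $\varepsilon^{-C}$.

Apart from the gain bound, Lemma 2.3 uses only that the rows of $\mathcal P$ lie in $\ell^1$. It thus applies to the present input-to-state map. On the tree, apply it to $v=\Psi v^0$ with the parameters of Lemma 2.4. On a finite graph, apply it to $v=v^0$ as in Theorem 4.1. With $u=-y$, the sampled state differs from that of the linear closed loop by $\mathcal P(v^0-v)+\mathcal P(v-y)$. The estimates in those two proofs finish the argument. ∎

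## V. Examples

*Example 1.* Consider local growth at rate $b$ with diffusive coupling:

$$(Ax)_i=bx_i+\sum_{j\sim i}(x_j-x_i).$$

On the tree, $a(\lambda)=b-(q+1)+\lambda$. The network is strictly unstable for $b>(\sqrt q-1)^2$, and its whole $\ell^2$ spectrum is unstable for $b>(\sqrt q+1)^2$. Condition (12) reads $b<2(q+1)$. The table compares three settings in which every node has four neighbors.

| Setting | Strictly unstable for | Outcome in that range | Result |
|---|---|---|---|
| Lattice $\mathbb Z^2$, $c=0$ | $b>0$ | Instabilizable | Theorem 3.5 |
| Tree, $c=0$ | $b>4-2\sqrt3$ | Stabilizable for every $\bar u>0$ if $b<8$; instabilizable if $b\ge8$ | Theorem 3.1 |
| Tree, $c\ne0$ | $b>4-2\sqrt3$ | Instabilizable | Theorem 3.6 |

On the tree with $4+2\sqrt3<b<8$, every nonzero square-summable initial state grows exponentially under $e^{At}$. Arbitrarily weak actuators nevertheless stabilize the network with additive noise.

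*Example 2.* Let $A=bI+H^2$ on the tree, with $b>0$ and $c=0$. The polynomial $a(\lambda)=b+\lambda^2$ is positive on the whole real line. Its real part is smallest on $\mathcal E$ at $\lambda=\pm\mathrm i(q-1)$. By Theorem 3.1, bounded inputs can stabilize the network exactly when $b<(q-1)^2$. The complex points of $\mathcal E$ are therefore essential.

## VI. Conclusion

We have shown that exponential instability and Gaussian noise do not by themselves prevent stabilization by bounded inputs. For scalar polynomial networks on regular trees with additive noise, an explicit ellipse condition decides whether every input bound works or none does. Under the same condition, finite tree-like networks can be held for stretched-exponential times at nearly minimal power. For strictly unstable symmetric networks, slow growth of the graph or any multiplicative noise restores the classical impossibility. Exact conditions for general graphs and for higher-order nodes remain open, as does the best exponent $\beta$ in Theorem 4.1.
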